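# A sharp separation threshold for joint group structure in logarithmic-degree block models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network and its node covariates may divide the nodes into different groups. Existing guarantees for estimating their joint and individual components deteriorate as the separation $\delta$ between the individual subspaces shrinks. This work determines the polynomial order down to which $\delta$ can be taken. We consider a stochastic block model with degrees of order $\log n$, together with a Gaussian mixture in dimension $p\le n$ with known isotropic noise and squared distances of order $\log n$ between the means. The groups have linear size, and the ranks are fixed and known. We find an explicit exponent $\beta^*\in(1/2,1]$ such that, over labelings with $\delta\ge n^{-\beta}$, consistent estimation is possible if $\beta<\beta^*$ and impossible if $\beta^*<\min(\beta,1)$. Below the threshold, the optimal error exponent for the joint components does not depend on $\beta$. When an explicit Kullback–Leibler quantity exceeds one, no separation assumption is needed, although the joint structure may then depend on a single node. In contrast, we give examples in which the spectral method of James, Yuan, Gaynanova and Arroyo is inconsistent for every $\beta>0$.

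## 1 Introduction

Networks are often observed together with measurements on their nodes, and the two sources need not carry the same information. James et al. (2024) define the joint structure of such data as the intersection of the column spaces of the two signal matrices. Their error bound for a spectral estimator is proportional to $1/\delta$, where $\delta$ measures the separation between the individual subspaces. Their motivating example is a block model whose communities differ from the clusters of the covariates. We ask how far the dependence on $\delta$ can be improved in that example.

With group structure, small separation has a concrete meaning. Cross-tabulate three communities against three clusters, and consider the tables
$$
\begin{pmatrix} * & m & 0\\ 0 & * & 0\\ 0&0&*\end{pmatrix},\qquad
\begin{pmatrix} * & 0 & m\\ 0 & * & 0\\ 0&0&*\end{pmatrix},
$$
where each star is about $n/3$ and $1\le m\ll n$. The joint groups are $\{1,2\},\{3\}$ in the first table and $\{1,3\},\{2\}$ in the second. Both have $\delta\asymp m/n$. The joint subspaces are far apart, but only $m$ nodes distinguish them, and clustering errors may greatly outnumber these nodes.

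We work with logarithmic degrees, Gaussian covariates of comparable strength, and known ranks (Assumption 1). In this regime the bound of James et al. is $O\{1/(\delta\sqrt{\log n})\}$. Our contributions are the following.

- We prove that no method estimates the joint or the individual components consistently over labelings with $\delta\ge n^{-\beta}$ when $\beta^*<\min(\beta,1)$, for an explicit exponent $\beta^*>1/2$.
- We construct an estimator that is consistent for every $\beta<\beta^*$ and attains the optimal error exponent for the joint components. It does not use $\beta$, the connection probabilities or the cluster means.
- We give a Kullback–Leibler condition, sharp except on its boundary, under which the separation assumption can be dropped.
- We compute the threshold for three symmetric groups, and exhibit three-group models in which the spectral method fails for every $\beta>0$.

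### 1.1 Related Work

Joint and individual decompositions of data matrices were developed by Lock et al. (2013) and Feng et al. (2018). Yang and Ma (2025) and Li and Lyu (2025) analyze the spectral method and its second-order bias. The closest result is due to Song, Yang and Ma (2026), who remove this bias and obtain the minimax rate for two Gaussian matrices with unrestricted subspaces. For bounded ranks and effective squared signal strengths of order $n\log n$, their rate vanishes exactly when $\delta\sqrt n\log n\to\infty$. The critical exponent in that model is therefore $1/2$, whatever the constants. We show that with group structure and a Bernoulli network the exponent always exceeds $1/2$, and we determine it.

The connected components of a contingency table form the common part of Gács and Körner (1973). Carmichael (2020) gives algorithms for fitting block diagonal tables in multi-view mixtures, and Gao, Witten and Bien (2022) test the independence of two labelings. Sharp results for block models with covariates mostly concern a single labeling shared by both sources (Abbe, Fan and Wang, 2022; Dreveton et al., 2023; Jin et al., 2025; Asadi et al., 2026). Our error exponents are the Chernoff exponents familiar from that literature and from Abbe and Sandon (2015). The threshold for $\delta$ is a different quantity.

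That threshold is related to sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004), including its version for two sequences (Zhao, Cai and Li, 2017). For independent observations with known densities, boundaries of the form (3) below are due to Cai and Wu (2014) and Kotekal (2022). Here the densities are unknown, the nodes are dependent through the network, and several rare cells could mask one another.

Our proofs borrow Prony's annihilating filter and a likelihood inequality for non-identically distributed data used by Zhang (2009). They also use an edge-revealing device in the spirit of information percolation (Polyanskiy and Wu, 2020).

### 1.2 Notation

We write $\ell=\log n$. The column space of a matrix $U$ is $\mathcal C(U)$. For matrices with orthonormal columns, the Procrustes distance is $d(U,V)=\min_Q\|U-VQ\|_F$, the minimum being over orthogonal $Q$. It satisfies
$$d(U,V)\le\|UU^\top-VV^\top\|_F\le\sqrt2\,d(U,V).$$
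For densities, $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Constants $C$ do not depend on $n$, $p$ or the labels. "With high probability" means with probability tending to one, uniformly over the labelings considered.

## 2 Methodology

### 2.1 Modeling joint and individual group structure

Node $i$ has a deterministic community $z_i^{(1)}\in[K]$ and cluster $z_i^{(2)}\in[L]$. We call $c_i=(z_i^{(1)},z_i^{(2)})$ its *cell*, and write $N_c$ for the number of nodes in cell $c$.

**Assumption 1.** The following are fixed as $n\to\infty$:

- integers $K,L$ and $2\le r<\min(K,L)$;
- a positive probability vector $\pi\in\mathbb R^K$ and a constant $0<\kappa<\min_k\pi_k/L$;
- an invertible symmetric matrix $B\in(0,\infty)^{K\times K}$ and a positive definite matrix $G\in\mathbb R^{L\times L}$.

The means $\mu=(\mu_1,\dots,\mu_L)\in\mathbb R^{p\times L}$ satisfy $\mu^\top\mu=\ell G$, and $L\le p\le n$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal and the rows of $X$ are independent, with
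$$A_{ii'}\sim\mathrm{Ber}(P_{ii'}),\quad P_{ii'}=\frac{\ell}{n}B_{z_i^{(1)}z_{i'}^{(1)}},\qquad X_i\sim N(W_i,I_p),\quad W_i=\mu_{z_i^{(2)}}.$$

The formula for $P$ also defines its diagonal. Following James et al. (2024), the joint subspace is $\mathcal M=\mathcal C(P)\cap\mathcal C(W)$. The individual subspaces are its orthogonal complements in $\mathcal C(P)$ and $\mathcal C(W)$. We denote orthonormal bases of these three spaces by $M,R^{(1)},R^{(2)}$. The separation is $\delta=1-\|R^{(1)\top}R^{(2)}\|$.

**Definition 2.1.** For $\beta\in(0,\infty]$, let $\mathcal Z_n(\beta)$ be the set of labelings such that community $k$ has size within $n/\ell$ of $\pi_kn$, every cluster has at least $\kappa n$ nodes, $\dim\mathcal M=r$, and $\delta\ge n^{-\beta}$. The value $\beta=\infty$ places no restriction on $\delta$.

We view a set of cells as a bipartite graph on the rows $[K]$ and columns $[L]$. For a nonnegative matrix $w$ without zero rows or columns, the *bottleneck* $\operatorname{bn}(w)$ is the largest $t$ such that $\{c:w_c\ge t\}$ has the same connected components as the support of $w$.

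**Lemma 2.1.** For large $n$ and every labeling in $\mathcal Z_n(\infty)$, the space $\mathcal M$ is spanned by the indicators of the node sets of the components of $\operatorname{supp}N$. Moreover,
$$\frac{\operatorname{bn}(N)}{2(K+L)n}\le\delta\le\frac{KL\operatorname{bn}(N)}{\kappa n}.$$

**Definition 2.2.** A *pattern* with $s$ blocks is a set $\bigcup_{a=1}^sK_a\times L_a$, where $(K_a)$ and $(L_a)$ partition $[K]$ and $[L]$ into nonempty sets. If a set of cells $E$ meets every row and column, $[E]$ denotes the smallest pattern containing it. A *fork* is a triple $(S,c,c')$ in which $S$ is a pattern with $r+1$ blocks, $c,c'\notin S$, and $[S\cup\{c\}]\ne[S\cup\{c'\}]$.

The true pattern is $S^\star=[\operatorname{supp}N]$. The two tables in the introduction come from a fork in which $S$ is the diagonal.

#### 2.1.1 The information carried by one node

A node will be summarized by its edge counts to the $K$ communities and by $L$ projections of its covariates. Let $\mathcal X=(0,\infty)^K\times\mathbb R^L$. For $\theta=(\lambda,\nu)\in\mathcal X$, let $q_\theta$ be the density of
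$$\mathrm{Poi}(\ell\lambda_1)\otimes\dots\otimes\mathrm{Poi}(\ell\lambda_K)\otimes N(\ell\nu,\ell I_L)$$
with respect to counting measure times Lebesgue measure. Its rate function at $x=(u,v)\in\mathcal X$ is
$$I(x,\theta)=\sum_{k=1}^K\Big(u_k\log\frac{u_k}{\lambda_k}-u_k+\lambda_k\Big)+\frac12\|v-\nu\|^2. \tag{1}$$
To the cell $c=(k,j)$ we attach the point
$$\theta_c=\big((\pi_{k'}B_{kk'})_{k'\le K},\,G^{1/2}e_j\big).$$
These points are distinct because $B$ and $G$ are invertible. Put $I_c=I(\cdot,\theta_c)$ and $I_S=\min_{e\in S}I_e$, with $I_\emptyset=\infty$. Then $\ell I_e(\theta_c)$ is the Kullback–Leibler divergence of $q_{\theta_c}$ from $q_{\theta_e}$. Define
$$D^*=\min_{\text{forks }(S,c,c')}\max\{I_S(\theta_c),I_S(\theta_{c'})\}. \tag{2}$$

### 2.2 Estimation

The estimator uses only $A,X,K,L$ and $r$. Set $\varepsilon_n=\ell^{-1/4}$. Ties are broken arbitrarily, and the output is arbitrary if a step is undefined.

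**Algorithm 1 (node features).**

1. Split the nodes uniformly at random into $\lceil\ell^3\rceil$ folds whose sizes differ by at most one. Call the first fold $T_1$.
2. For each fold $T$, delete its nodes from $A$ and $X$. Apply a constant-factor approximation of $k$-means to the $K$ leading eigenvectors (by magnitude) of the remaining network. Do the same with the $L$ leading left singular vectors of the remaining covariates. Match the group names to those obtained for $T_1$ by maximum overlap.
3. Let $\hat\mu_T$ be the $p\times L$ matrix of fitted cluster means, and set $Q_T=\hat\mu_T(\hat\mu_T^\top\hat\mu_T)^{-1/2}$. For $i\in T$, let $Y_i\in\mathbb R^{K+L}$ list the numbers of edges from $i$ to the $K$ fitted communities, followed by $\sqrt\ell\,Q_T^\top X_i$.
4. Using the fit for $T_1$, set $\hat\theta_{(k,j)}=(\hat\lambda_k,\ Q_{T_1}^\top\hat\mu_{T_1}e_j/\sqrt\ell)$. Here $\ell\hat\lambda_{kk'}$ is the average number of edges from a node of fitted community $k$ to fitted community $k'$.

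Write $\hat I_S$ and $\hat D$ for the versions of $I_S$ and $D^*$ computed from $\hat\theta$. The second stage retains all tables that fit the features well and then chooses a pattern.

**Algorithm 2 (pattern and components).**

1. Let $m=|T_1|$. Consider the mixtures $\sum_cw_cq_{\vartheta_c}$ with weights in $m^{-1}\mathbb Z$ and with $\vartheta_c\in\mathcal X\cap n^{-2}\mathbb Z^{K+L}$ within $\varepsilon_n$ of $\hat\theta_c$. Retain those whose log-likelihood on $(Y_i)_{i\in T_1}$ is within $\ell^2$ of the maximum. Let $\mathcal W$ be the set of retained weight matrices.
2. If $\hat D\le1+\varepsilon_n$, consider the $w\in\mathcal W$ whose support meets every row and column and has $r$ components. Choose one with the largest bottleneck, and set $\hat S=[\operatorname{supp}w]$.
3. If $\hat D>1+\varepsilon_n$, let $\hat E=\{c:\min_{i\le n}\|Y_i/\ell-\hat\theta_c\|\le\varepsilon_n\}$. Call an $r$-block pattern $U$ a *candidate* if it contains the support of some $w\in\mathcal W$ and $[\hat E\cap U]=U$. For distinct candidates put
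$$\Phi(U,V)=\max\{\hat I_{U\cap V}(\hat\theta_c):c\in(\hat E\cap U)\setminus V\}.$$
Let $\hat S$ be the candidate $U$ with $\Phi(U,V)>\Phi(V,U)$ for every other candidate $V$.
4. Assign node $i$ to the cell $\hat c_i\in\hat S$ that maximizes $q_{\hat\theta_c}(Y_i)$. Let $\hat M$ consist of the normalized indicators of the resulting $r$ blocks of nodes. Let $\hat R^{(1)}$ and $\hat R^{(2)}$ be orthonormal bases of its complements in the spans of the resulting community and cluster indicators.

For fixed $K$ and $L$ the running time is polynomial in $n$, although the grid in Step 1 is too large for practical use.

## 3 Estimation Error and the Separation Threshold

For a set of cells $S$ and a cell $c\notin S$, define
$$\beta(c\mid S)=\sup_{x\in\mathcal X}\Big\{\frac12+\frac12\min\{1,I_S(x)\}-I_c(x)\Big\}. \tag{3}$$
To interpret this, suppose that cell $c$ holds $n^{1-\beta}$ nodes. About $n^{1-\beta-I_c(x)}$ of them have features near $\ell x$. They are visible if this count exceeds both one and the standard deviation $n^{(1-I_S(x))/2}$ of the count contributed by $S$. The threshold is
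$$\beta^*=\min_{\text{forks }(S,c,c')}\max\{\beta(c\mid S),\beta(c'\mid S)\}. \tag{4}$$
Two cells appear in (4) because $r$ is known. A single invisible link between blocks can be inferred by ruling out all the others.

**Lemma 3.1.** We have $\beta(c\mid S)\in(1/2,1]$, and $\beta(c\mid S)=1$ if and only if $I_S(\theta_c)\ge1$. Hence $\beta^*\in(1/2,1]$, and $\beta^*<1$ if and only if $D^*<1$. For nonempty $S$,
$$\beta(c\mid S)=\min_{t\in[0,\infty)^S,\ |t|\le1}\frac{1+\psi(t)}{1+|t|},\qquad\text{where}\quad n^{\psi(t)}=\int q_{\theta_c}^{1+|t|}\prod_{e\in S}q_{\theta_e}^{-t_e} \tag{5}$$
and $|t|=\sum_et_e$. The function $\psi$ does not depend on $n$.

We now state the lower bound.

**Theorem 3.2.** Suppose that Assumption 1 holds and $\beta^*<\min(\beta,1)$. Then
$$\liminf_{n\to\infty}\ \inf_{\tilde M}\ \max_{\mathcal Z_n(\beta)}\ \mathbb P\{d(\tilde M,M)\ge\kappa/3\}\ge\frac12,$$
where the infimum is over all estimators, including those that know $\pi$, $B$ and $\mu$. The same holds for $R^{(1)}$ and for $R^{(2)}$.

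For the upper bound, let $\gamma(c,e)=\inf_x\max\{I_c(x),I_e(x)\}$. Define $\gamma_1$, $\gamma_2$ and $\gamma_M$ as its minima over pairs of cells that differ in the row, in the column, and in both, respectively. All three are positive.

**Theorem 3.3.** Suppose that Assumption 1 holds, and that either $\beta<\beta^*$, or $D^*>1$ and $\beta\in(0,\infty]$ is arbitrary. Then for every $\epsilon>0$, with high probability over $\mathcal Z_n(\beta)$, Algorithm 2 finds $S^\star$ up to the naming of the groups, and
$$d(\hat M,M)^2\le n^{-\gamma_M+\epsilon},\qquad d(\hat R^{(k)},R^{(k)})^2\le n^{-\gamma_k+\epsilon},\quad k=1,2.$$
If one of the exponents $\gamma_M,\gamma_1,\gamma_2$ exceeds one, the corresponding error is zero with high probability.

The exponent $\gamma_M$ cannot be improved. This follows from a classification argument of the kind used by Zhang and Zhou (2016).

**Proposition 3.4.** Suppose that Assumption 1 holds and $\gamma_M<1$. For all $\beta>0$ and $\epsilon>0$,
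$$\inf_{\tilde M}\max_{\mathcal Z_n(\beta)}\mathbb P\{d(\tilde M,M)^2\ge n^{-\gamma_M-\epsilon}\}\to1.$$

Thus the error exponent does not deteriorate gradually with the separation. It is constant for $\beta<\beta^*$, and if $\beta^*<1$ consistency is lost as soon as $\beta>\beta^*$. Combining Lemma 3.1 with the two theorems also gives the following.

**Corollary 3.5.** Under Assumption 1, the joint and individual components can be estimated uniformly consistently over $\mathcal Z_n(\infty)$ if $D^*>1$. None of them can if $D^*<1$.

## 4 Example: data with three groups

Take $K=L=3$ and $r=2$, which are the ranks in the example of James et al. Let $\pi$ be uniform, and let $B$ have diagonal entries $a$ and off-diagonal entries $b$, with $a>b>0$. Put $s_A=\frac13(a-b)\log(a/b)$.

**Corollary 4.1.** In this model with $G=sI_3$,
$$\beta^*=\min_{t,u\ge0,\ t+u\le1}\frac{1+\frac13\{a(a/b)^t+b(b/a)^t-a-b\}+su(1+u)}{1+t+u}. \tag{6}$$
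Moreover, $D^*=\min(s_A,s)$ and $\gamma_M=\frac13(\sqrt a-\sqrt b)^2+\frac s4$. If $s_A\ge3s$, then $\beta^*=\frac12+s$ for $s\le\frac14$, and $\beta^*=1-(1-\sqrt s)_+^2$ for $s\ge\frac14$.

The two sources add in the error exponent, whereas the weaker one determines $D^*$. When $s_A\ge 3s$, the threshold is the Ingster–Donoho–Jin curve of the covariates. When the sources are comparable, both can matter. For instance, as $a,b\to\infty$ with $s_A=s$, the network term in (6) tends uniformly to $st(1+t)$. The threshold then tends to $\frac12+\frac34s$ for $s\le\frac25$, and to $\sqrt{s(2-s)}$ for $\frac25\le s\le1$.

Two numerical cases show that finding the pattern and classifying the nodes are different problems.

- For $(a,b,s)=(9,1,1/4)$, we have $\beta^*=3/4$ and $\gamma_M>1$. The joint subspace is recovered exactly for $\beta<3/4$ and cannot be estimated consistently for $\beta>3/4$.
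- For $(a,b,s)=(4,1,2)$, we have $D^*=\log4>1$ and $\gamma_M=5/6$. Exact recovery is impossible, yet the pattern is found even when it depends on one node.

The spectral method of James et al. concatenates the $K$ leading eigenvectors of $A$ and the $L$ leading left singular vectors of $X$. It returns the $r$ leading left singular vectors $\hat M_{\rm sp}$ of the result. The bias studied by Song, Yang and Ma (2026) in the Gaussian model has the following effect here.

**Proposition 4.2.** In the three-group model, let $G$ be diagonal and not a multiple of the identity. There is $c_0>0$ such that, for every $\beta>0$,
$$\max_{\mathcal Z_n(\beta)}\mathbb P\{d(\hat M_{\rm sp},M)\ge c_0\}\to1.$$

This includes models with $D^*>1$, in which Algorithm 2 needs no separation.

## 5 Discussion

Under Assumption 1, the separation needed to estimate joint group structure is governed by rare nodes that link otherwise separate groups. The critical exponent always exceeds the value $1/2$ that holds for unrestricted subspaces in Gaussian noise.

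Our results do not cover $\beta=\beta^*<1$, or $D^*=1$ with $\beta\ge1$. We assumed that the ranks and the noise variance are known. The upper bound also relies on the Bernoulli and Gaussian likelihoods, because it compares counts far in the tails. Degree heterogeneity, unknown noise distributions and a practical replacement for the grid search are left for future work.

## A Proofs of main results

### A.1 The contingency graph

**Proof of Lemma 2.1.** The spaces $\mathcal C(P)$ and $\mathcal C(W)$ consist of the vectors $u=(f_{z_i^{(1)}})_i$ and $v=(g_{z_i^{(2)}})_i$, and
$$\|u-v\|^2=\sum_{k,j}N_{kj}(f_k-g_j)^2.$$
This vanishes exactly when $(f,g)$ is constant on components, which proves the first claim.

Next, $2\delta$ is the minimum of $\|u-v\|^2$ over unit vectors in the two individual subspaces. Such a vector $u$ has an entry of magnitude at least $n^{-1/2}$ and sums to zero on each component. Hence $|f_k-f_{k'}|\ge n^{-1/2}$ for two rows in one component. These rows are joined by a path of at most $K+L$ cells, each with $N_c\ge\operatorname{bn}(N)$. The Cauchy–Schwarz inequality gives the lower bound.

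The upper bound is trivial if $\operatorname{bn}(N)\ge\kappa n/(KL)$. Otherwise, delete the cells with $N_c\le\operatorname{bn}(N)$. Some component splits. No vertex becomes isolated, because every row and column holds at least $\kappa n$ nodes. Let $f$ and $g$ indicate one of the new parts, so that $\|u-v\|^2\le KL\operatorname{bn}(N)$. The projections $u',v'$ of $u,v$ onto $\mathcal M^\perp$ have squared norms at least $\kappa n/2$. Therefore
$$\delta\kappa n\le2\delta\|u'\|\|v'\|\le\|u'-v'\|^2\le KL\operatorname{bn}(N).\qquad\square$$

**Lemma A.1.** Let $S$ be a pattern, and let $F,F'$ be sets of cells outside $S$. Suppose that $U=[S\cup F]$ and $V=[S\cup F']$ are distinct and have $r$ blocks each. Then there is a fork $(S^+,c,c')$ with $S\subseteq S^+$, $c\in F$ and $c'\in F'$.

**Proof.** Distinct patterns with equally many blocks are not nested. Thus $U\ne S$, and there is $c'\in F'\setminus U$. Replace $F$ by a minimal subset that generates $U$ together with $S$. This subset is a nonempty forest on the blocks of $S$. For any $c$ in it, $S^+=[S\cup(F\setminus\{c\})]$ has $r+1$ blocks and $[S^+\cup\{c\}]=U$. Since $c'\notin U$, the triple is a fork. $\square$

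### A.2 The feature densities

We use three elementary facts. First, $I(\cdot,\theta')-I(\cdot,\theta)$ is affine. Extending it to $\mathbb R^{K+L}$, we have
$$q_\theta(y)/q_{\theta'}(y)=n^{I(y/\ell,\theta')-I(y/\ell,\theta)}. \tag{7}$$
Second, for an affine function $h(u,v)=h_0+\langle h_1,u\rangle+\langle h_2,v\rangle$,
$$\int n^{h(y/\ell)}q_\theta(y)\,dy=n^{\sup_x\{h(x)-I(x,\theta)\}}. \tag{8}$$
Indeed, both exponents equal $h_0+\sum_k\lambda_k(e^{h_{1k}}-1)+\langle h_2,\nu\rangle+\|h_2\|^2/2$, which is continuous in $(h,\theta)$.

Third, for fixed $x=(u,v)\in\mathcal X$, the set $\Omega_x=\{\lfloor\ell u\rfloor\}\times(\ell v+[0,1]^L)$ has measure one. If $\vartheta=\theta_c+o(1)$, Stirling's formula gives
$$q_\vartheta(y)=n^{-I_c(x)+o(1)}\quad\text{uniformly for }y\in\Omega_x. \tag{9}$$

We also use the minimax theorem in the following form. For finitely many concave functions on a convex set, the supremum of their minimum equals the smallest supremum of a convex combination of them.

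**Proof of Lemma 3.1.** Taking $x=\theta_c$ in (3) shows that $\beta(c\mid S)>1/2$, and that it equals one if $I_S(\theta_c)\ge1$. Conversely, if the supremum is one, a maximizing sequence has $I_c(x)\to0$. It then converges to $\theta_c$, and $I_S(\theta_c)\ge1$ by continuity.

The expression in (3) is the minimum of the concave functions $1-I_c$ and $\frac12(1+I_e)-I_c$, for $e\in S$. Every convex combination of them has weights $(1-|t|)/(1+|t|)$ and $2t_e/(1+|t|)$ for some $t$ as in (5). The combination equals
$$\frac{1+\sum_et_e(I_e-I_c)-I_c}{1+|t|}.$$
By (7) and (8), its supremum is $(1+\psi(t))/(1+|t|)$. The minimax theorem gives (5). $\square$

The next lemma shows that a rare cell cannot be hidden by other rare cells or by adjusting the parameters.

**Lemma A.2.** Let $f=\sum_ew_eq_{\vartheta_e}$ and $f'=\sum_ew'_eq_{\vartheta'_e}$ be mixtures in which $\vartheta_e$ and $\vartheta'_e$ are within $2\varepsilon_n$ of $\theta_e$. Let $S$ be a set of cells such that $w_ew'_e=0$ for all $e\notin S$. Fix $\epsilon>0$. For all large $n$, uniformly over such mixtures, if $w_c\ge n^{-\beta(c\mid S)+\epsilon}$ for some $c\notin S$, then $H^2(f,f')\ge n^{-1+\epsilon/2}$.

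**Proof.** Choose $x\in\mathcal X$ attaining (3) to within $\epsilon/4$. Let $g$ be the density $q_\theta$ with $\lambda=(1,\dots,1)$ and $\nu=0$. Then $q_{(\lambda,\nu)}(y)/g(y)$ is proportional to $\exp\langle\omega,y\rangle$, with frequency $\omega=(\log\lambda,\nu)$. Thus $(f-f')/g$ is a sum of at most $2KL$ exponentials with bounded frequencies.

Fix $e\notin S$. At most one nonzero term belongs to $e$; call it the target. The points $\theta_c$ are distinct, so the frequency $\omega$ of any other term differs from the target frequency by at least a constant in some coordinate $k$. The operator
$$F\mapsto F(\cdot+\mathbf e_k)-\exp(\omega_k)F,$$
where $\mathbf e_k$ is the $k$th unit vector, annihilates that other term. It multiplies the target by a factor bounded away from zero in magnitude. Applying one such operator for each other term leaves only the target. With $\mathcal H=\{0,\dots,2KL\}^{K+L}$, we obtain
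$$\frac{w_eq_{\vartheta_e}+w'_eq_{\vartheta'_e}}{g}(y)\le C\sum_{h\in\mathcal H}\frac{|f-f'|}{g}(y+h).$$

For $y\in\Omega_x$ and $h\in\mathcal H$, the ratio $g(y+h)/g(y)$ lies between two positive constants. The same is then true with $f+f'$ in place of $g$. Write $f+f'=\rho+\sigma$, where $\rho$ collects the terms outside $S$. Summing over $e\notin S$ gives $\rho(y)\le C\sum_h|f-f'|(y+h)$ on $\Omega_x$. Consequently,
$$H^2(f,f')\ge\frac12\int\frac{(f-f')^2}{f+f'}\ge\frac1C\int_{\Omega_x}\frac{\rho^2}{\rho+\sigma}\ge\frac1{2C}\int_{\Omega_x}\min\Big(\rho,\frac{\rho^2}{\sigma}\Big).$$
By (9) and the choice of $x$, on $\Omega_x$ we have
$$\rho\ge n^{3\epsilon/4-1/2-\min\{1,I_S(x)\}/2-o(1)},\qquad\sigma\le n^{-I_S(x)+o(1)}.$$
Both terms in the minimum are therefore at least $n^{-1+3\epsilon/4-o(1)}$. $\square$

### A.3 Error rate of the estimator

**Proof of Theorem 3.3.** We take $\epsilon<1/4$ sufficiently small in terms of the fixed parameters and $\beta$.

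**Features.** We use two results of Lei and Rinaldo (2015).

- Their Theorem 5.2 gives $\|A-\mathbb EA\|\le C\sqrt\ell$ with probability at least $1-1/n$ for independent edges with probabilities $O(\ell/n)$.
- Their Lemma 5.3 concerns a matrix within Frobenius distance $t$ of a matrix whose distinct rows are at least $\Delta$ apart. Constant-factor approximate $k$-means mislabels at most $Ct^2/\Delta^2$ of its rows, provided this is smaller than every group size.

We also have $\|P-\mathbb EA\|=O(\ell/n)$, and the Gaussian matrix $X-W$ has norm at most $3\sqrt n$ with high probability. These norm bounds pass to all submatrices simultaneously.

After deleting a fold, the nonzero singular values of $P$ and $W$ have orders $\ell$ and $\sqrt{n\ell}$. By the Davis–Kahan and Wedin theorems, both embeddings have Procrustes error $O(\ell^{-1/2})$. Distinct rows of the population embeddings are at least $n^{-1/2}$ apart. Each fit therefore mislabels $O(n/\ell)$ nodes.

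Let $\mathcal F_T$ be generated by the folds and the data remaining after $T$ is deleted. For the analysis, we name the groups of each fit by their best match to the truth, which is $\mathcal F_T$-measurable. On the event just described, this differs from the algorithm's naming by permutations common to all folds.

For $i\in T$, write $\mathbb E(Y_i\mid\mathcal F_T)=\ell\theta^T_{c_i}$. The network coordinates of $\theta_c^T$ are within $O(1/\ell)$ of those of $\theta_c$. Those of $\hat\theta_c$ have error $O(1/\ell+\|A-P\|/\ell)$. Also,
$$\|\hat\mu_T-\mu\|=O(\|X-W\|/\sqrt n+\ell^{-1/2})=O(1).$$
Hence both $Q_T^\top\hat\mu_T$ and $Q_T^\top\mu$ equal $\sqrt\ell\,G^{1/2}+O(1)$. With high probability, then,
$$\max_{T,c}\|\theta_c^T-\theta_c\|\le C\ell^{-1/2},\qquad\max_c\|\hat\theta_c-\theta_c\|\le C\ell^{-1/2}. \tag{10}$$

Given $\mathcal F_T$, the features in $T$ are independent. Their coordinates are independent sums of Bernoulli variables, and Gaussians of variance $\ell$. A Bernoulli moment generating function is at most the Poisson one with the same mean. So, on the $\mathcal F_T$-measurable event that $\theta^T$ satisfies (10), identity (8) gives
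$$\mathbb P\{h(Y_i/\ell)\ge-o(1)\mid\mathcal F_T\}\le n^{\sup_x\{h(x)-I_{c_i}(x)\}+o(1)} \tag{11}$$
for every fixed affine $h$.

The following statements now hold with high probability.

- **(a)** $\max_i\|Y_i\|\le C\ell$. This follows from (11) with $h(x)=\pm x_k-C$ and a union bound.
- **(b)** $\operatorname{supp}N\subseteq\hat E$. Apply Chebyshev's inequality to one node in each nonempty cell.
- **(c)** If $N_e\le n^{I_e(\theta_c)-\epsilon}$ for every nonempty cell $e$, then $c\notin\hat E$.

For (c), use (11) with $h(x)=\langle\nabla I_e(\theta_c),x-\theta_c\rangle$. By convexity of $I_e$, a node of cell $e$ satisfies $\|Y_i/\ell-\theta_c\|\le2\varepsilon_n$ with probability at most $n^{-I_e(\theta_c)+o(1)}$. A union bound gives the claim.

**The retained tables.** Let $w^\star$ be the table of cell proportions in $T_1$. A hypergeometric variance is at most its mean, so with high probability
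$$w_c^\star\ge N_c/(2n)\quad\text{whenever }N_c\ge\ell^4. \tag{12}$$

Condition on $\mathcal F_{T_1}$, which fixes the grid of at most $n^C$ mixtures. The laws $\mathrm{Ber}(t)$ and $\mathrm{Poi}(t)$ are within $t^2$ in total variation. At a cost of $O(m\ell^2/n)=o(1)$, we may therefore assume that the $Y_i$, $i\in T_1$, are independent with densities $q_{\theta_{c_i}^{T_1}}$. Let $f^\star$ be the average of these densities; its weights are $w^\star$. For any mixture $f$, the arithmetic–geometric mean inequality gives
$$\mathbb E\prod_{i\in T_1}\sqrt{\frac{f(Y_i)}{f^\star(Y_i)}}\le\Big(\int\sqrt{ff^\star}\Big)^m\le\exp\{-mH^2(f,f^\star)/2\}.$$
By Markov's inequality and a union bound, with high probability every $f$ in the grid satisfies
$$\sum_{i\in T_1}\log\frac{f(Y_i)}{f^\star(Y_i)}\le C\ell-mH^2(f,f^\star).$$
By (10), rounding the parameters of $f^\star$ gives a member of the grid. By (a), its log-likelihood ratio to $f^\star$ is $O(m\ell/n^2)=o(1)$. Hence $w^\star\in\mathcal W$, and every retained $f$ has $H^2(f,f^\star)\le2\ell^2/m=n^{-1+o(1)}$.

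Now let $U$ be any pattern containing the support of some $w\in\mathcal W$, and set $S=U\cap S^\star$. Lemma A.2, applied in both directions, and (12) yield
$$N_c\le n^{1-\beta(c\mid S)+2\epsilon},\qquad w_c\le n^{-\beta(c\mid S)+\epsilon}\qquad\text{for all }c\notin S. \tag{13}$$
Since $\beta(c\mid S)>1/2$, only $o(n)$ nodes lie outside $S$. Thus $S$ meets every row and column. Being an intersection of patterns, it is itself a pattern.

By (10), $\hat D=D^*+O(\ell^{-1/2})$. The algorithm therefore uses Step 2 if $D^*\le1$ and Step 3 if $D^*>1$.

**The pattern when $D^*\le1$.** Here $\beta<\beta^*\le1$, and we take $3\epsilon<\beta^*-\beta$. Lemma 2.1 gives $\operatorname{bn}(N)\ge n^{1-\beta}/C$. By (12), $[\operatorname{supp}w^\star]=S^\star$ and $\operatorname{bn}(w^\star)\ge n^{-\beta-\epsilon}$. The selected table $w$ has a bottleneck at least as large.

Suppose that $\hat S\ne S^\star$. Put $S=\hat S\cap S^\star$ and
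$$F=\{c:N_c\ge\operatorname{bn}(N)\}\setminus S,\qquad F'=\{c:w_c\ge\operatorname{bn}(w)\}\setminus S.$$
Then $[S\cup F]=S^\star$ and $[S\cup F']=\hat S$. By (13), every $c\in F\cup F'$ has $\beta(c\mid S)\le\beta+3\epsilon<\beta^*$. Enlarging $S$ cannot increase $\beta(c\mid S)$. The fork given by Lemma A.1 therefore contradicts (4).

**The pattern when $D^*>1$.** By (b), and because $w^\star\in\mathcal W$, the pattern $S^\star$ is a candidate. Let $U$ be another candidate and $S=U\cap S^\star$. We claim that
$$I_S(\theta_c)\le1\quad\text{for all }c\in(\hat E\cap U)\setminus S. \tag{14}$$

Let $c\in U\setminus S$ satisfy $I_S(\theta_c)>1$. We verify the condition in (c). For $e\in S$, we have $N_e\le n\le n^{I_e(\theta_c)-\epsilon}$ when $\epsilon$ is small. For $e\in S^\star\setminus S$, we have $e\ne c$. Moving slightly from $\theta_c$ toward $\theta_e$ gives a point $x$ with $I_S(x)\ge1$ and, by convexity, $I_e(x)<I_e(\theta_c)$. By (3),
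$$1-\beta(e\mid S)\le I_e(x)<I_e(\theta_c).$$
There are finitely many triples $(S,c,e)$. For small $\epsilon$, (13) therefore gives $N_e\le n^{I_e(\theta_c)-\epsilon}$ for all of them. By (c), $c\notin\hat E$, which proves (14).

Apply Lemma A.1 with $F=(\hat E\cap S^\star)\setminus S$ and $F'=(\hat E\cap U)\setminus S$. The resulting fork has $I_{S^+}(\theta_{c'})\le1<D^*$ by (14). Definition (2) then forces $I_S(\theta_c)\ge I_{S^+}(\theta_c)\ge D^*$. Hence
$$\Phi(S^\star,U)\ge D^*-o(1)>1+o(1)\ge\Phi(U,S^\star).$$
This holds for every other candidate $U$, so $\hat S=S^\star$.

**The components.** Suppose that $\hat S=S^\star$, $c_i=c$ and $\hat c_i=e\ne c$. By (7), (10) and (a), $(I_c-I_e)(Y_i/\ell)\ge-o(1)$. Apply (11) with $h=t(I_c-I_e)$. The minimax theorem gives
$$\max_{0\le t\le1}\inf_x\{(1-t)I_c(x)+tI_e(x)\}=\gamma(c,e), \tag{15}$$
so this event has probability at most $n^{-\gamma(c,e)+o(1)}$.

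A node assigned to the wrong block has both a wrong row and a wrong column. By Markov's inequality, with high probability the numbers of wrong blocks, rows and columns are at most $n^{1-\gamma_M+\epsilon/2}$, $n^{1-\gamma_1+\epsilon/2}$ and $n^{1-\gamma_2+\epsilon/2}$. For small $\epsilon$, such a count is zero if its exponent $\gamma$ exceeds one.

When all groups have linear size, changing $t=o(n)$ labels changes the projection onto their indicators by $O(\sqrt{t/n})$ in Frobenius norm. This proves the bound for $M$. For $R^{(1)}$, note that $R^{(1)}R^{(1)\top}$ is the projection onto $\mathcal C(P)$ minus $MM^\top$, and that a node's row determines its block. The argument for $R^{(2)}$ is the same. $\square$

### A.4 Lower bounds

Both lower bounds use the following construction. Fix a pattern $S$ and $\epsilon\in(0,1)$. Let $T$ consist of the first $m=\lceil n^{1-\epsilon}\rceil$ nodes. Outside $T$, place $\pi_k(n-m)+O(1)$ nodes in community $k$, spread evenly over the cells of $S$ in row $k$. For large $n$, each cell of $S$ has at least $\kappa n$ nodes. The size conditions of Definition 2.1 then hold for any labels in $T$. These labels will be independent and identically distributed.

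*Reduction to features.* For $i\in T$, let $Y_i$ list its edge counts to the true communities outside $T$, followed by $\sqrt\ell(\mu^\top\mu)^{-1/2}\mu^\top X_i$. These vectors and the edges inside $T$ are sufficient for the labels in $T$. At a total variation cost of $O(m\ell^2/n)=o(1)$, we may replace the binomial counts by Poisson counts. Given the labels, the $Y_i$ are then independent, and a node of cell $c$ has density $q_c:=q_{\vartheta_c}$ with $\vartheta_c=\theta_c+o(1)$.

*Edges inside $T$.* Let $\bar B=2\max_{k,k'}B_{kk'}$. Draw an Erdős–Rényi graph $\xi$ on $T$ with edge probability $\bar B\ell/n$, independently of the labels. Keep each of its edges $ii'$ with probability $B_{z_i^{(1)}z_{i'}^{(1)}}/\bar B$. This generates the edges of $A$ inside $T$, and the retention probabilities are bounded away from zero and one. We reveal $\xi$ to the estimator.

Let $s_0=\lceil1/\epsilon\rceil$. The expected number of trees on $s_0+1$ vertices in $\xi$ is $O\{m^{s_0+1}(\ell/n)^{s_0}\}=o(1)$. We may thus condition on a graph $\xi$ whose components have at most $s_0$ nodes. Given $\xi$, the labels and observations of different components are independent.

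**Proof of Theorem 3.2.** Let $(S,c,c')$ attain (4). Choose $\alpha$ with $\beta^*<\alpha<\min(\beta,1)$, and take $\epsilon<\alpha-\beta^*$. Set $\eta=n^{1-\alpha}/m\le n^{\epsilon-\alpha}$.

For $e\in\{c,c'\}$, let $\mathbb P_e$ be the law under which each node of $T$ has cell $e$ with probability $\eta$, and otherwise a uniform cell of $S$. Let $\mathbb P_0$ correspond to $\eta=0$. Under $\mathbb P_e$, with high probability $N_e\ge n^{1-\alpha}/2$. The pattern is then $[S\cup\{e\}]$, and the labeling belongs to $\mathcal Z_n(\beta)$ by Lemma 2.1.

*The laws are close.* Consider a component of $\xi$ with $s\le s_0$ nodes. Let $f_e$ and $f_0$ be the densities of its features and retained edges under $\mathbb P_e$ and $\mathbb P_0$. Split $f_e$ according to which nodes have cell $e$:
$$f_e=(1-\eta)^sf_0+\sum_{i=1}^sg_i+g_+.$$
Here $g_i$ corresponds to node $i$ alone, and $g_+$ to two or more nodes. Put $\bar q=|S|^{-1}\sum_{e'\in S}q_{e'}$. Given any labels, each configuration of retained edges has probability between $1/C$ and one. Hence
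$$f_0\ge\frac1C\prod_i\bar q(y_i),\qquad g_i\le\eta\,q_e(y_i)\prod_{i'\ne i}\bar q(y_{i'}),\qquad\int g_+\le C\eta^2.$$
By concavity of the square root,
$$-s\eta\sqrt{f_0}\le\sqrt{f_e}-\sqrt{f_0}\le\sum_i\big(\sqrt{f_0+g_i}-\sqrt{f_0}\big)+\sqrt{g_+}.$$

Let $t$ attain (5) for $\beta(e\mid S)$. Since $|t|\le1$,
$$\big(\sqrt{f_0+g_i}-\sqrt{f_0}\big)^2\le\min(g_i,g_i^2/f_0)\le g_i^{1+|t|}f_0^{-|t|}.$$
Also $\bar q^{|t|}\ge|S|^{-1}\prod_{e'\in S}q_{e'}^{t_{e'}}$. We integrate, sum over the boundedly many edge configurations, and use the continuity in (8). This gives
$$H^2(f_e,f_0)\le C\eta^2+C\eta^{1+|t|}n^{\psi(t)+o(1)}.$$

The squared Hellinger distance is subadditive over products, and there are at most $n$ components. Using $1+\psi(t)=(1+|t|)\beta(e\mid S)$, the total is at most
$$Cn^{1-2(\alpha-\epsilon)}+n^{(1+|t|)\{\beta(e\mid S)-\alpha+\epsilon\}+o(1)}.$$
This tends to zero, because $\alpha-\epsilon>\beta^*\ge\beta(e\mid S)>1/2$. The laws of the data under $\mathbb P_c$ and $\mathbb P_{c'}$ are therefore within $o(1)$ in total variation.

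*The targets are far apart.* Let $\Pi_e$ project onto the indicators of the blocks of $[S\cup\{e\}]$, with the entries in $T$ set to zero. Under $\mathbb P_e$, with high probability $\|MM^\top-\Pi_e\|_F=o(1)$. Some two blocks of $S$ are joined by $c$ but not by $c'$. For two nodes outside $T$, one in each of these blocks, the entry of $\Pi_c$ is at least $1/n$ and that of $\Pi_{c'}$ is zero. Hence $\|\Pi_c-\Pi_{c'}\|_F\ge\sqrt2\kappa$.

If $d(\tilde M,M)<\kappa/3$, the nearer of $\Pi_c$ and $\Pi_{c'}$ to $\tilde M\tilde M^\top$ identifies $e$. Every test between the two laws has average error at least $1/2-o(1)$, which proves the claim for $M$. The projections onto $\mathcal C(P)$ and $\mathcal C(W)$ are within $o(1)$ of matrices that do not depend on the labels in $T$. Subtracting $MM^\top$ gives the same separation for $R^{(1)}$ and $R^{(2)}$. $\square$

**Proof of Proposition 3.4.** Let $c,c'$ attain $\gamma_M$. Choose an $r$-block pattern $S$ that contains them in different blocks. Use the construction with $\epsilon<1-\gamma_M$ and with labels in $T$ uniform on $\{c,c'\}$. By Lemma 2.1, $\delta$ is bounded below.

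With high probability, at least $m/2$ nodes are isolated in $\xi$. Their labels are independent given the observations. Any classifier errs on such a node with conditional probability at least
$$p_i=\frac{\min(q_c,q_{c'})}{q_c+q_{c'}}(Y_i).$$
The $p_i$ are independent, and (9) gives $\mathbb Ep_i=\frac12\int\min(q_c,q_{c'})\ge n^{-\gamma_M-o(1)}$.

A sum of independent $[0,1]$-valued variables with diverging mean is at least half its mean with high probability. Apply this first to $\sum p_i$, and then conditionally to the number of errors. Every classifier makes at least $n^{1-\epsilon-\gamma_M-o(1)}$ errors with high probability.

Let $u$ indicate the nodes outside $T$ in the block of $c$. For $i\in T$, the entry $(MM^\top u)_i$ is $1-o(1)$ if $c_i=c$, and zero otherwise. Thresholding $\tilde M\tilde M^\top u$ at $1/2$ thus gives a classifier with at most $Cn\,d(\tilde M,M)^2$ errors. Since $\epsilon$ is arbitrarily small, the result follows. $\square$

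### A.5 The three-group model

**Proof of Corollary 4.1.** Patterns with three blocks are perfect matchings. By symmetry, it suffices to take $S$ diagonal and $c=(1,2)$. In (5), give weights $t,u,v$ to the cells $(2,2),(1,1),(3,3)$. With $\rho=a/b$, identity (8) gives
$$\psi(t,u,v)=\frac{a\rho^{t+v}+b\rho^{-t}+b\rho^{-v}-a-2b}{3}+\frac s2\{(1+u+v)^2+u^2+v^2-1\}.$$
The difference $\psi(t,u,v)-\psi(t+v/2,u+v/2,0)$ equals
$$\frac{1-\rho^{-v/2}}{3}\big\{a\rho^{t+v}+b\rho^{-t}-b-b\rho^{-v/2}\big\}+\frac s2\Big(v+\frac32v^2\Big).$$
This is nonnegative, since $a\rho^{t+v}+b\rho^{-t}\ge b(\rho^t+\rho^{-t})\ge2b$. We may therefore set $v=0$, which gives (6).

Next, $I_{(2,2)}(\theta_c)=s_A$, $I_{(1,1)}(\theta_c)=s$ and $I_{(3,3)}(\theta_c)\ge s$. This gives $D^*$. By symmetry and concavity, the maximum in (15) is attained at $1/2$, which gives $\gamma_M$.

Finally, the network term in (6) is convex, vanishes at zero, and has slope $s_A$ there. If $s_A\ge3s$, it is at least
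$$3st\ge s(t+u)(1+t+u)-su(1+u).$$
Replacing $(t,u)$ by $(0,t+u)$ then does not increase (6). Minimizing $1/(1+u)+su$ over $u\in[0,1]$ gives the stated curve. $\square$

**Proof of Proposition 4.2.** Start with $n/3+O(1)$ nodes in each diagonal cell. Fix $0<\alpha<\min(\beta,1)$, and move $\lceil n^{1-\alpha}\rceil$ nodes from $(1,1)$ to either $(1,2)$ or $(1,3)$. Both labelings belong to $\mathcal Z_n(\beta)$. Their joint subspaces are a constant distance apart. We show that $\hat M_{\rm sp}\hat M_{\rm sp}^\top$ has the same deterministic approximation under both.

We use a first-order expansion. Let $V$ and $Q$ have orthonormal columns, let $\Sigma$ be square with bounded condition number, and let $\varepsilon=\|E\|\|\Sigma^{-1}\|$ be small. Then the leading left singular space of $V\Sigma Q^\top+E$ has an orthonormal basis
$$V+(I-VV^\top)EQ\Sigma^{-1}+O(\varepsilon^2).$$
To see this, take a basis $Q+O(\varepsilon)$ of the leading right singular space from Wedin's theorem, apply the matrix to it, and normalize.

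Let $V$ hold the normalized community indicators, so that $P=V\Lambda V^\top$ with $\Lambda=\ell\{B/3+o(1)\}$. Write $W=V'\Sigma Q^\top$, where $V'=V+O(n^{-\alpha/2})$ holds the normalized cluster indicators and $\Sigma$ is diagonal with $\Sigma^2=n\ell\{G/3+o(1)\}$. By the norm bounds in Section A.3, the two estimated spaces have orthonormal bases $\hat V_k=V+\Delta_k+O_P(1/\ell)$, where
$$\Delta_1=(I-VV^\top)(A-P)V\Lambda^{-1},\qquad\Delta_2=(I-VV^\top)(X-W)Q\Sigma^{-1}.$$
It follows that $(I-\hat V_2\hat V_2^\top)\hat V_1=\Delta_1-\Delta_2+O_P(1/\ell)$.

The matrix $V^\top(A-\mathbb EA)^2V$ has mean $\ell\{(a+2b)I/3+o(1)\}$. Each entry is $O(1/n)$ times a sum, over nodes, of products of two centered edge counts. Each product has variance $O(\ell^2)$. The products at two different nodes depend on only one common edge and have covariance $O(\ell/n)$. Each entry therefore has variance $O(\ell^2/n)$. Also, $V^\top(A-P)V=o_P(1)$, and $(X-W)Q$ is a standard Gaussian matrix independent of $A$. Hence
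$$\ell\,\hat V_1^\top(I-\hat V_2\hat V_2^\top)\hat V_1\longrightarrow\Gamma:=3(a+2b)B^{-2}+3G^{-1}$$
in probability, under both labelings.

The off-diagonal entries of $\Gamma$ are equal and nonzero. If $\Gamma$ had a repeated eigenvalue $\lambda$, then $\Gamma-\lambda I$ would have rank one, which would force its diagonal entries to be equal. This is impossible, since $G$ is not a multiple of the identity. So the top eigenvalue of $\Gamma$ is simple; let $h$ be its unit eigenvector.

The space $\mathcal C(\hat M_{\rm sp})$ is spanned by the sums of the paired principal vectors for the two smallest angles between $\mathcal C(\hat V_1)$ and $\mathcal C(\hat V_2)$. All three angles tend to zero. The principal vectors for the largest angle are $\pm Vh+o_P(1)$. Thus
$$\hat M_{\rm sp}\hat M_{\rm sp}^\top=V(I-hh^\top)V^\top+o_P(1)$$
under both labelings. The matrix $V(I-hh^\top)V^\top$ is a constant distance from at least one of the two targets. $\square$
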